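# Precision–Imprecision Equivalence beyond Lower Desirability: A Characterisation and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

De Cooman showed that lower desirability assessments about a subject have the same implications whether the subject is assumed to be Bayesian or merely coherent. I characterise the classes of second-order gambles that can be assessed in addition, at arbitrary prices, without destroying this Precision–Imprecision Equivalence. For gambles that are upper semicontinuous on the precise models, the condition is that their value never decreases when the subject's credal set is replaced by one of its extreme points.

Upper desirability generally destroys the equivalence, and I determine what replaces it. For all models with at most $n$ lower and $m$ upper desirability assessments on $N\ge2$ states, a coherent subject can be replaced by a unanimous panel of $k$ Bayesians, without changing the lower and first-order natural extensions, if and only if
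$$k\ge\min\left\{m+1,\ \binom{n+\lceil N/2\rceil}{n+1}+\binom{n+\lfloor N/2\rfloor}{n+1}\right\}.$$
The same threshold holds for actual desirability in place of almost-desirability. I also bound the panel size that is needed when a small tolerance in prices is allowed.

**Keywords.** Hierarchical uncertainty model, natural extension, upper desirability, extreme point, strong independence.

## 1 Introduction

A hierarchical model describes what one person, the modeller, believes about the uncertainty model of another, the subject. To draw conclusions from it, the modeller must decide which first-order models her subject might have. It is customary to give him a precise probability, even when her own beliefs are imprecise [17, 19]. As this is a strong assumption, it is useful to know when her conclusions depend on it.

De Cooman [5] found a case where they do not. Suppose the modeller only assesses lower probabilities for events of the form 'the subject finds $X$ almost desirable'. Then the rationality criteria, the natural extension and the induced first-order model are the same for precise and for imprecise subjects [5, Theorems 4 and 5]. This is *Precision–Imprecision Equivalence* (PIE). It generalises results on possibilistic hierarchical models [8, 19], and has a journal treatment in [6]; my comparisons are with the statements in [5]. A related second-order model is used by Troffaes [16] to aggregate expert opinions. It is remarked in [5] that many of its results carry over to joint acceptance of several gambles and to strict desirability. Its conclusion names two limitations: upper desirability is not treated, and almost-desirability may be impossible to verify.

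It is elementary that PIE can fail for other assessments. In this paper I determine for which classes of assessments it fails, and how much imprecision is needed to repair it in the case of upper desirability.

- Theorem 5 gives a necessary and sufficient condition for a class of second-order gambles to preserve the equivalence, at all prices and together with all lower desirability functions. The possibility space is arbitrary. Under upper semicontinuity, the condition reduces to a test on extreme points (Theorem 6). Both theorems of [5] follow as special cases.
- Theorem 8 gives the exact number of Bayesians needed, in the worst case, to replace a coherent subject when lower and upper desirabilities are assessed. Theorem 9 shows that the number is the same for actual desirability, even if the Bayesians must have finitely supported probabilities.
- With unrestricted upper assessments, this number can be exponential in the number $N$ of states. Theorem 10 reduces it to $N^{O(\delta^{-2}\ln(2n/\delta))}$ if the prices in the $n$ lower assessments are relaxed by a relative amount $\delta\le1/10$. The exponent is optimal up to a constant factor when $n\ge\delta^{-16}$ and $N\ge(\delta^{-2}\ln n)^2$.

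The tools are classical, and I credit them where they are used.

Section 2 collects the necessary background. Section 3 introduces general second-order assessments, and Sections 4 and 5 describe the competing assumptions about the subject. The characterisation is proven in Section 6, and the results on upper desirability in Section 7. Section 8 contains examples, and Section 9 concludes.

## 2 Preliminary Notions

The possibility space $\Omega$ has $N\ge2$ elements, where $N=\infty$ is allowed. A *gamble* is a bounded real function on $\Omega$. A *linear prevision* is a positive linear functional $P$ on the gambles with $P(1)=1$. The set $\mathbb P$ of linear previsions is compact in the weak* topology. For a set $A$ of gambles, let
$$\mathcal M(A)=\{P\in\mathbb P: P(X)\ge0\text{ for all }X\in A\}.$$

A *coherent set of almost desirable gambles* is a convex cone, closed in the supremum norm, that contains every non-negative gamble and no gamble with negative supremum. The collection of these sets is denoted by $\mathbb D$. A subject with model $D$ *accepts* $X$ if $X\in D$, and *refuses* $X$ otherwise. Refusing $X$ does not commit him to accepting $-X$.

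I use the following facts from [18, Sections 3.6–3.8]. The map $D\mapsto\mathcal M(D)$ is a bijection from $\mathbb D$ onto the *credal sets*, that is, the non-empty compact convex subsets of $\mathbb P$. The subject's lower prevision for $X$ is
$$\tilde X(D):=\sup\{\mu: X-\mu\in D\}=\min_{P\in\mathcal M(D)}P(X),\tag{1}$$
and $X\in D$ if and only if $\tilde X(D)\ge0$. The minimum is attained in the set $\operatorname{ext}\mathcal M(D)$ of extreme points. The *precise* models are the sets $D_P=\{X:P(X)\ge0\}$, and the *vacuous* model is $D_v=\{X:X\ge0\}$. I also need Milman's theorem [15]: a compact subset of $\mathbb P$ contains all extreme points of its closed convex hull.

For integers $n\ge0$ and $N\ge2$, put
$$U(n,N)=\binom{n+\lceil N/2\rceil}{n+1}+\binom{n+\lfloor N/2\rfloor}{n+1}.$$
This is non-decreasing in both arguments, and I extend it to infinite arguments by taking suprema. By McMullen's Upper Bound Theorem [13, 21], a polytope of dimension $N-1$ with at most $N+n$ facets has at most $U(n,N)$ vertices. The *cyclic polytope*, the convex hull of the points $(t,t^2,\dots,t^{N-1})$ for $t=1,\dots,N+n$, has exactly $U(n,N)$ facets [21]. These facts will be used in the following form.

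**Lemma 1.** *The following statements hold.*

1. *If $\Omega$ and $A$ are finite and $\mathcal M(A)\ne\emptyset$, then $\mathcal M(A)$ is the convex hull of at most $U(|A|,N)$ points.*
2. *Let $k$ be a positive integer with $k<U(n,N)$, where $n$ and $N$ may be infinite. There are a finite set $A$ of at most $n$ gambles, gambles $Y_0,\dots,Y_k$, and finitely supported $P_0,\dots,P_k\in\mathbb P$ such that $P_j(Y_j)<0$, $P_j(X)>0$ for all $X\in A$, and the sets*
$$S_j=\{P\in\mathcal M(A):P(Y_j)\le0\},\qquad j=0,\dots,k,$$
*are pairwise disjoint.*

*Proof.* For $\eta>0$, the polytope $\{P:P(X)\ge-\eta\text{ for all }X\in A\}$ has dimension $N-1$ and at most $N+|A|$ facets. List its vertices, with repetitions if necessary, as a tuple of length $U(|A|,N)$. These tuples converge along some sequence $\eta\to0$, and the limit points lie in $\mathcal M(A)$. Every element of $\mathcal M(A)$ is a convex combination of each tuple, and hence, by compactness of the set of weights, of the limit tuple. This proves the first statement.

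For the second, suppose first that $\Omega$ is infinite. Choose distinct states $\omega_0,\dots,\omega_k$, and take $A=\emptyset$, $Y_j=2/3-I_{\{\omega_j\}}$, and $P_j$ the point mass at $\omega_j$.

Now let $\Omega=\{1,\dots,N\}$. We may assume that $n$ is finite. Identify $P$ with the polynomial $q_P$ of degree at most $N-1$ that satisfies $q_P(\omega)=P(\{\omega\})$ on $\Omega$. Interpolation is linear, so there are gambles $X_1,\dots,X_n$ with $P(X_l)=q_P(N+l)$. Let $A$ consist of these gambles.

The polynomials of degree at most $N-1$ that are non-negative at $1,\dots,N+n$ correspond to the affine functions that are non-negative on the cyclic polytope. They form a pointed cone with one extreme ray for each facet. The functional $q\mapsto\sum_{\omega\in\Omega}q(\omega)$ is positive on the non-zero elements of this cone, and $\mathcal M(A)$ is the section where it equals one. So $\mathcal M(A)$ has $U(n,N)$ vertices.

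Choose distinct vertices $Q_0,\dots,Q_k$, and gambles $Z_j$ such that $Q_j$ is the only minimiser of $P(Z_j)$ over $\mathcal M(A)$. Put $Y_j=Z_j-Q_j(Z_j)-\eta$. As $\eta\downarrow0$, the compact sets $S_j$ decrease to $\{Q_j\}$, so they are disjoint for small $\eta>0$. The uniform distribution gives every $X_l$ the value $1/N$. Moving $Q_j$ slightly towards it therefore yields a suitable $P_j$. ∎

## 3 Second-Order Assessments

A *second-order gamble* is a bounded real function on $\mathbb D$. Examples are $\tilde X$, and the indicator $J_X$ of the event $\{D:X\in D\}$. An *assessment* is a set of pairs $(F,c)$, each expressing that the modeller will buy the second-order gamble $F$ at any price below $c$. I write $\mathcal C$ for the cone of finite non-negative combinations of the corresponding gambles $F-c$, including zero.

A lower desirability function $\underline d:K\to[0,1]$ in the sense of [5] is the assessment with pairs $(J_X,\underline d(X))$, $X\in K$. I shall enlarge it in two ways.

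First, let $\mathcal F$ be any set of second-order gambles. An *$\mathcal F$-assessment* consists of a lower desirability function, on any domain, together with arbitrary prices for some members of $\mathcal F$.

Secondly, an *upper desirability function* $\overline d:K'\to[0,1]$ gives upper probabilities for acceptance. It contributes the pairs $(1-J_Y,1-\overline d(Y))$, $Y\in K'$. A lower and an upper desirability function together form a *two-sided assessment*. It has *type* $(n,m)$ if $|K|\le n$ and $|K'|\le m$, where the value $\infty$ imposes no restriction.

## 4 Imprecise First-Order Model

**Assumption 1.** The subject's model can be any element of $\mathbb D$.

As this will be compared with several stronger assumptions, I state the definitions for any non-empty class $\mathbb S\subseteq\mathbb D$ of admissible models. The index $i$ refers to $\mathbb S=\mathbb D$.

**Definition 2.** The *$\mathbb S$-natural extension* of an assessment is given, for every second-order gamble $G$, by
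$$\underline E_{\mathbb S}(G)=\sup_{H\in\mathcal C}\ \inf_{D\in\mathbb S}\,[G(D)-H(D)].$$
The assessment is *$\mathbb S$-reasonable* if $\sup_{\mathbb S}H\ge0$ for all $H\in\mathcal C$. It is *$\mathbb S$-representable* if, in addition, $\underline E_{\mathbb S}(F)=c$ for all its pairs $(F,c)$. Its *lower*, *upper* and *first-order natural extensions* are
$$\underline e_{\mathbb S}(X)=\underline E_{\mathbb S}(J_X),\qquad \overline e_{\mathbb S}(X)=-\underline E_{\mathbb S}(-J_X),\qquad \underline E^1_{\mathbb S}(X)=\underline E_{\mathbb S}(\tilde X).$$

These are Walley's notions of natural extension, avoiding sure loss and coherence on the space $\mathbb S$ [18, Section 3.1]. For lower desirability functions they reduce to those of [5]. If the assessment is $\mathbb S$-reasonable, then $\inf G\le\underline E_{\mathbb S}(G)\le\sup G$. If it is not, scaling an $H$ with $\sup_{\mathbb S}H<0$ shows that $\underline E_{\mathbb S}\equiv+\infty$. In either case $\underline E_i\le\underline E_{\mathbb S}$.

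One special case will be needed repeatedly. Suppose the assessment gives lower probability one to finitely many events, with intersection $\mathbb B\subseteq\mathbb D$, and says nothing else. Then
$$\underline E_{\mathbb S}(G)=\inf\{G(D):D\in\mathbb S\cap\mathbb B\},\tag{2}$$
with $\inf\emptyset=+\infty$. Indeed, every $H\in\mathcal C$ vanishes on $\mathbb B$, and $H$ can be made uniformly as negative as we wish outside $\mathbb B$.

## 5 Precise First-Order Model and Panels

**Assumption 2.** For a given positive integer $k$, the subject's model belongs to
$$\mathbb D_k=\{D_{P_1}\cap\dots\cap D_{P_k}:P_1,\dots,P_k\in\mathbb P\}.$$

Such a subject behaves like a *panel* of $k$ Bayesians, not necessarily distinct, that accepts a gamble when all its members do. This is the unanimity rule of [3]. Measuring imprecision by the number of members is analogous to measuring a partial order by its dimension [9]. The index $k$ refers to $\mathbb S=\mathbb D_k$. For $k=1$ we obtain the precise model of [5], and I then use the index $p$.

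**Definition 3.** A class $\mathbb S$ is *equivalent to $\mathbb D$* for an assessment if $\underline e_{\mathbb S}=\underline e_i$ and $\underline E^1_{\mathbb S}=\underline E^1_i$. If this is so for $\mathbb S=\mathbb D_1$, then *PIE holds* for the assessment.

Since infinite values are allowed, equivalence implies that the assessment is $\mathbb S$-reasonable exactly when it is $i$-reasonable. The next lemma shows that, to establish equivalence, we need only preserve one refusal at a time.

**Lemma 4.** *Let $H$ and $H'$ be second-order gambles. Suppose that for all $D\in\mathbb D$, $Z\notin D$ and $\epsilon>0$ there is a $D'\in\mathbb S$ with $Z\notin D'$ and $H'(D')\ge H(D)-\epsilon$. Then $\inf_{\mathbb S}(G-H')\le\inf_{\mathbb D}(G-H)$ whenever $G$ is of the form $J_X$ or $\tilde X$.*

*Proof.* Fix $D$ and $\epsilon$. For $G=J_X$, take $Z=X$ if $X\notin D$, and $Z=-1$ otherwise. For $G=\tilde X$, take $Z=X-\tilde X(D)-\epsilon$. In each case $Z\notin D$, and $Z\notin D'$ implies $G(D')\le G(D)+\epsilon$. Hence $(G-H')(D')\le(G-H)(D)+2\epsilon$. ∎

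## 6 Precision–Imprecision Equivalence

Suppose the modeller learns that the subject refuses an even-money bet on heads. If he is Bayesian, she can infer that he accepts the even-money bet on tails. If he is merely coherent she cannot, since he may refuse both. The equivalence fails because no Bayesian can bear out her assessment while making one further refusal. The first theorem shows that every failure of the equivalence for a class of assessments can be traced to an obstacle of this kind.

**Theorem 5 (PIE, Part I).** *Let $\mathcal F$ be any set of second-order gambles, and let $\mathbb S\subseteq\mathbb D$ be non-empty. The following statements are equivalent.*

1. *$\underline e_{\mathbb S}=\underline e_i$ for every $\mathcal F$-assessment.*
2. *$\underline E^1_{\mathbb S}=\underline E^1_i$ for every $\mathcal F$-assessment.*
3. *For every finite non-negative combination $F$ of members of $\mathcal F$ (including $F=0$), every $D\in\mathbb D$, every finite $A\subseteq D$ and every $X\notin D$,*
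$$F(D)\le\sup\{F(D'):D'\in\mathbb S,\ A\subseteq D',\ X\notin D'\},\tag{3}$$
*where $\sup\emptyset=-\infty$.*

*Proof.* Assume the third statement. Up to a constant, any $H\in\mathcal C$ has the form $F+\sum_{j=1}^r\lambda_jJ_{X_j}$, with $F$ as in that statement and $\lambda_j\ge0$. Given $D$, let $A$ consist of those $X_j$ that belong to $D$. For $Z\notin D$ and $\epsilon>0$, (3) provides a $D'\in\mathbb S$ with $A\subseteq D'$, $Z\notin D'$ and $F(D')\ge F(D)-\epsilon$. Then $H(D')\ge H(D)-\epsilon$. Lemma 4 with $H'=H$, together with $\underline E_i\le\underline E_{\mathbb S}$, gives the first two statements.

Conversely, suppose that (3) fails for some $F$, $D$, $A$ and $X$. Then there is an $\eta>0$ such that
$$F(D')\le F(D)-\eta\quad\text{whenever }D'\in\mathbb S,\ A\subseteq D',\ X\notin D'.\tag{4}$$
Enlarging $A$ preserves (4), so we may assume that $A$ contains the gamble $X-\tilde X(D)$, which lies in $D$.

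Consider the $\mathcal F$-assessment that puts $\underline d=1$ on $A$, and gives each member $F_j$ of $\mathcal F$ occurring in $F$ the price $F_j(D)$. Every $H\in\mathcal C$ vanishes at $D$, so $\underline E_i(G)\le G(D)$ for all $G$.

Now let either $G=J_X$ and $\gamma=1$, or $G=\tilde X$ and $\gamma=-\tilde X(D)>0$. In both cases, every $D'\supseteq A$ satisfies $G(D')\ge G(D)$, and satisfies $G(D')\ge G(D)+\gamma$ if it also contains $X$. For $\lambda\ge0$, put
$$\alpha=\frac{\gamma}{\sup F-F(D)+\eta},\qquad H=\alpha[F-F(D)]+\lambda\sum_{Z\in A}(J_Z-1)\in\mathcal C.$$
For large $\lambda$ we have $G(D')-H(D')\ge G(D)+\alpha\eta$ for all $D'\in\mathbb S$, as the following three cases show.

- If $A\subseteq D'$ and $X\notin D'$, it follows from (4).
- If $A\subseteq D'$ and $X\in D'$, the left-hand side is at least $G(D)+\gamma-\alpha[\sup F-F(D)]=G(D)+\alpha\eta$.
- If $A\not\subseteq D'$, the left-hand side is at least $\inf G-\gamma+\lambda$.

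Hence $\underline E_{\mathbb S}(G)>\underline E_i(G)$ for both choices of $G$, and the first two statements both fail. ∎

For the precise model, the criterion can be made much more concrete. Call a second-order gamble $F$ *stable* if
$$F(D)\le F(D_P)\quad\text{for all }D\in\mathbb D\text{ and all }P\in\operatorname{ext}\mathcal M(D).$$

**Theorem 6 (PIE, Part II).** *Let $\mathcal F$ be a set of second-order gambles.*

1. *If all members of $\mathcal F$ are stable, then PIE holds for every $\mathcal F$-assessment. More generally, $\underline E_p(G)=\underline E_i(G)$ whenever*
$$G(D)\ge\inf\{G(D_P):P\in\operatorname{ext}\mathcal M(D)\}\quad\text{for all }D\in\mathbb D.\tag{5}$$
*If the members of $\mathcal F$ also satisfy (5), then an $\mathcal F$-assessment is $p$-representable if and only if it is $i$-representable.*
2. *If PIE holds for every $\mathcal F$-assessment, then every $F\in\mathcal F$ for which $P\mapsto F(D_P)$ is upper semicontinuous is stable.*

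*Proof.* Every $J_X$ is stable, and stability is preserved by non-negative combinations and by adding constants. So under the first hypothesis every $H\in\mathcal C$ is stable. Given $D$ and $\epsilon>0$, (5) provides a $P\in\operatorname{ext}\mathcal M(D)$ with $G(D_P)\le G(D)+\epsilon$, and then $(G-H)(D_P)\le(G-H)(D)+\epsilon$. Hence $\underline E_p(G)=\underline E_i(G)$. Both $\tilde X$ and $J_X$ satisfy (5), because the minimum in (1) is attained at an extreme point. This gives PIE. Applying the same equality to the assessed gambles gives the claim about representability.

For the second statement I use the argument behind Choquet's lemma, which isolates an extreme point by a half-space. Suppose that $F(D_Q)<c<F(D)$ for some $Q\in\operatorname{ext}\mathcal M(D)$. The set $C=\{P:F(D_P)\ge c\}$ is compact and does not contain $Q$.

The closed convex hull of $C\cap\mathcal M(D)$ does not contain $Q$ either. Otherwise $Q$ would be one of its extreme points, and would belong to $C$ by Milman's theorem. By weak* separation, there is therefore a gamble $X$ with $Q(X)<0$ and $P(X)>0$ for all $P\in C\cap\mathcal M(D)$. If this intersection is empty, take $X=-1$. In either case $X\notin D$.

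The compact set $\{P\in C:P(X)\le0\}$ is disjoint from $\mathcal M(D)=\bigcap_{Z\in D}\mathcal M(\{Z\})$. It is therefore disjoint from $\mathcal M(A)$ for some finite $A\subseteq D$. Consequently, every $D_P$ with $A\subseteq D_P$ and $X\notin D_P$ has $F(D_P)<c$. This violates (3), so PIE fails for some $\mathcal F$-assessment. ∎

Among gambles that are upper semicontinuous on the precise models, the stable ones thus form the unique largest class that preserves PIE. Theorems 4 and 5 of [5] are the case $\mathcal F=\emptyset$.

Refusals are generally not upper semicontinuous, but Theorem 5 still decides their case.

**Corollary 7.** *Let $K'$ be a set of gambles. PIE holds for all two-sided assessments whose upper desirability function is defined on a subset of $K'$ if and only if no gamble in $K'$ takes both a positive and a negative value.*

*Proof.* Apply Theorem 5 to $\mathcal F=\{1-J_Y:Y\in K'\}$ and $\mathbb S=\mathbb D_1$. If $Y$ takes both signs, then (3) fails for $F=1-J_Y$, $D=D_v$, $A=\emptyset$ and $X=-Y$.

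Otherwise, fix $F$, $D$ and $X\notin D$. Each $Y$ that occurs in $F$ and is refused by $D$ is non-positive, and $P_Y(Y)<0$ for some $P_Y\in\mathcal M(D)$. Take $P\in\mathcal M(D)$ with $P(X)<0$, and mix it with these finitely many $P_Y$, giving them small positive weights. The mixture lies in $\mathcal M(D)$ and refuses $X$ and all these $Y$. So (3) holds. ∎

For $Y=-I_{\{\omega\}}$, the gamble $1-J_Y$ therefore preserves PIE. It is not stable, since $D_v$ refuses $Y$ while a point mass at another state accepts it. Semicontinuity cannot be dropped from Theorem 6.

## 7 Upper Desirability

Corollary 7 shows that a single Bayesian is rarely enough once upper desirabilities are assessed. The next theorem says exactly how many are.

**Theorem 8 (PIE, Part III).** *Let $k$ be a positive integer, and let $n$, $m$ and $N$ be finite or infinite.*

1. *$\mathbb D_k$ is equivalent to $\mathbb D$ for all two-sided assessments of type $(n,m)$ if and only if $k\ge\min\{m+1,U(n,N)\}$.*
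2. *$\overline e_k=\overline e_i$ for all such assessments if and only if $k\ge\min\{m,U(n+1,N)\}$.*

*If both inequalities hold, and in particular if $k\ge m+1$, such an assessment is $k$-representable if and only if it is $i$-representable.*

*Proof.* We first establish a separation property.

(∗) *Let $A$ and $B$ be finite, with $A\subseteq D$ and $B\cap D=\emptyset$. If $k\ge\min\{|B|,U(|A|,N)\}$, then some $D'\in\mathbb D_k$ satisfies $A\subseteq D'$ and $B\cap D'=\emptyset$.*

If $B$ is empty, any element of $\mathcal M(D)$ will do. Otherwise, choose for each $Y\in B$ a $P_Y\in\mathcal M(D)$ with $P_Y(Y)<0$. These form a suitable panel of size at most $|B|$. If $N$ is finite, the vertices of $\mathcal M(A)$ also form a suitable panel, since $P_Y\in\mathcal M(A)$ implies that some vertex refuses $Y$. By Lemma 1 there are at most $U(|A|,N)$ vertices. This proves (∗).

Now fix an assessment of type $(n,m)$, an $H\in\mathcal C$ and a $D\in\mathbb D$. Let $A$ consist of the gambles in $K\cap D$ whose lower assessments occur in $H$. Let $B$ consist of the gambles in $K'\setminus D$ whose upper assessments occur in $H$. Every $D'$ that includes $A$ and is disjoint from $B$ has $H(D')\ge H(D)$.

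Under the first inequality, we can apply (∗) to $A$ and $B\cup\{Z\}$ for any $Z\notin D$. Lemma 4 then gives equivalence. Under the second, consider a gamble $X$, and apply (∗) to $A\cup\{X\}$ and $B$ if $X\in D$, and to $A$ and $B$ otherwise. We obtain a $D'\in\mathbb D_k$ with $(-J_X-H)(D')\le(-J_X-H)(D)$, whence $\overline e_k(X)=\overline e_i(X)$. A reasonable assessment is representable exactly when $\underline e=\underline d$ on $K$ and $\overline e=\overline d$ on $K'$, so the last claim follows too.

We turn to necessity. Suppose that $k\le m$ and $k<U(n,N)$, and take $A$, $Y_j$, $P_j$ and $S_j$ from Lemma 1. Assess $\underline d=1$ on $A$ and $\overline d(Y_j)=0$ for $j=1,\dots,k$. The model $D^*=D_{P_0}\cap\dots\cap D_{P_k}$ accepts $A$ and refuses all of $Y_0,\dots,Y_k$. By (2),
$$\underline e_i(Y_0)=0\quad\text{and}\quad\underline E^1_i(Y_0)\le P_0(Y_0)<0.$$
A panel of size $k$ that accepts $A$ and refuses $Y_1,\dots,Y_k$ has a member in each of the disjoint sets $S_1,\dots,S_k$. It has no member left for $S_0$, and so it accepts $Y_0$. Since $P_1,\dots,P_k$ is such a panel, (2) gives
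$$\underline e_k(Y_0)=1\quad\text{and}\quad\underline E^1_k(Y_0)\ge0.$$

Finally, suppose that $k<m$ and $k<U(n+1,N)$. Apply Lemma 1 with $n+1$ in place of $n$, and if $A$ is empty replace it by $\{1\}$. Choose $X\in A$. Assess $\underline d=1$ on $A\setminus\{X\}$ and $\overline d(Y_j)=0$ for $j=0,\dots,k$. The model $D^*$ shows that $\overline e_i(X)=1$. No panel of size $k$ accepts $A$ and refuses all $k+1$ gambles $Y_j$, so $\overline e_k(X)\le0$ by (2). ∎

Note that the counterexample to equivalence is reasonable in both models, and that its two lower natural extensions differ by the largest possible amount.

I now replace almost-desirability by actual desirability, so that each assessed event concerns the subject's response to a single offer. A *coherent set of desirable gambles* [20] is a set $R$ that does not contain $0$, contains all non-zero non-negative gambles, and is closed under addition and under multiplication by positive numbers. Let $\mathbb A$ be the collection of these sets. For $P\in\mathbb P$, put
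$$R_P=\{X:P(X)>0\}\cup\{X:X\ge0,\ X\ne0\}\in\mathbb A.$$
Let $\mathbb A_k$ consist of the intersections $R_{P_1}\cap\dots\cap R_{P_k}$ in which every $P_j$ is *finitely supported*. The definitions of Sections 3–5 apply with $\mathbb A$ in place of $\mathbb D$, where $\tilde X$ is given by the supremum in (1).

The argument of [5] rests on every model being an intersection of precise ones, and this is no longer true. On two states, for instance, the coherent set $\{X:X(1)+X(2)>0\}\cup\{(\lambda,-\lambda):\lambda>0\}$ is included in no $R_P$. The equivalence nevertheless survives.

**Theorem 9 (PIE, Part IV).** *Theorem 8 remains true when $\mathbb D$ and $\mathbb D_k$ are replaced by $\mathbb A$ and $\mathbb A_k$. In particular, on any possibility space, $\mathbb A_1$ is equivalent to $\mathbb A$ for all lower desirability functions.*

*Proof.* Equation (2) and Lemma 4 hold with the same proofs. For sufficiency we therefore need only prove (∗) for $R\in\mathbb A$. No model contains $0$ or $-1$, so we may replace $0$ by $-1$ in $B$, and an empty $B$ by $\{-1\}$.

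Fix $Y\in B$. No convex combination of the gambles in $A\cup\{-Y\}$ is non-positive. To see this, write such a combination as $W-\alpha Y$, with $W\in R\cup\{0\}$ and $\alpha\ge0$, and suppose that $W-\alpha Y\le0$. If $\alpha=0$, then $W\in R$ and $W\le0$, which forces $0\in R$. If $\alpha>0$, then $\alpha Y=W+(\alpha Y-W)\in R\cup\{0\}$. Both are impossible.

So every such combination is positive at some state. The weight vectors that make it positive at a given state form an open set. By compactness of the simplex of weights, there is a finite $\Omega_0\subseteq\Omega$ on which every combination has a positive maximum. The minimax theorem for matrix games now yields a probability $P_Y$ on $\Omega_0$ with $P_Y(X)>0$ for all $X\in A$ and $P_Y(Y)<0$. These $P_Y$ form a suitable panel of size at most $|B|$.

If $N$ is finite, each $Y\in B$ consequently has negative prevision at some vertex of $\mathcal M(A)$. Move all vertices slightly towards one fixed $P_Y$. This preserves these finitely many strict inequalities, and makes the previsions of all gambles in $A$ positive. We obtain a suitable panel of size at most $U(|A|,N)$, which proves (∗).

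The necessity arguments used only that $P(X)>0$ implies acceptance of $X$ by the member $P$, and that acceptance implies $P(X)\ge0$. Both hold for $R_P$, and the $P_j$ of Lemma 1 are finitely supported. ∎

Let us return to almost-desirability. When upper assessments are unrestricted, the required panel size is $U(n,N)$, which grows exponentially with $N$ when $n=N$. A small tolerance in prices reduces it considerably.

For finite $\Omega$ and $\delta>0$, put $X^\delta=X+\delta(\max X-\min X)$. The *$\delta$-relaxation* of a two-sided assessment replaces each pair $(J_X,\underline d(X))$ by $(J_{X^\delta},\underline d(X))$, and leaves the upper assessments unchanged. I mark its natural extensions with a superscript $\delta$. Let $\kappa_\delta(n,N)$ be the least $k$ such that all assessments of type $(n,\infty)$ satisfy
$$\underline e_i^\delta\le\underline e_k^\delta\le\underline e_i\quad\text{and}\quad\underline E_i^{1,\delta}\le\underline E_k^{1,\delta}\le\underline E^1_i.\tag{6}$$
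In words, assuming a panel distorts the conclusions no more than the change in prices does. The left-hand inequalities always hold.

**Theorem 10.** *Let $n\ge1$ and $N\ge2$ be finite, and let $0<\delta\le1/10$. Then*
$$\ln\kappa_\delta(n,N)\le3\delta^{-2}\ln(2n/\delta)\ln N.$$
*If moreover $n\ge\delta^{-16}$ and $N\ge(\delta^{-2}\ln n)^2$, then*
$$\frac1{768}\le\frac{\ln\kappa_\delta(n,N)}{\delta^{-2}\ln n\,\ln N}\le4.$$

The upper bound adapts the sampling argument of [1, 12]. Lower bounds on the support of a single approximating distribution are known in related settings [14], but here the panel members may have any support. The lower bound uses the fourth moment method [2] and the polynomial construction of four-wise independent variables [11].

*Proof.* We begin with the upper bound. Let $s=\lfloor2\delta^{-2}\ln(2n/\delta)\rfloor+1$. Consider a set $A$ of at most $n$ gambles, a $P\in\mathcal M(A)$ and a gamble $Y$. Let $\bar P$ be the empirical distribution of $s$ independent draws from $P$, let $Q$ be the point mass at a minimiser of $Y$, and put
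$$\hat P=(1-\delta/2)\bar P+(\delta/2)Q.$$

Let $V$ be a non-constant $X\in A$, shifted and rescaled to have minimum $0$ and maximum $1$. By Hoeffding's inequality [10], the probability that $\bar P(V)<P(V)-\delta/2$ is at most $e^{-s\delta^2/2}<\delta/(2n)$. Outside this event, $\hat P(V)\ge P(V)-\delta$, and hence $\hat P(X^\delta)\ge P(X)\ge0$. For constant $X$ this last inequality is trivial. So with probability greater than $1-\delta/2$, $\hat P$ accepts $X^\delta$ for all $X\in A$.

The non-negative random variable $\hat P(Y-\min Y)$ has mean $(1-\delta/2)P(Y-\min Y)$. By Markov's inequality, $\hat P(Y)\le P(Y)$ with probability at least $\delta/2$. Some realisation of $\hat P$ therefore has both properties.

Now let $H'$ belong to the cone of the relaxed assessment, and let $H$ be the combination of the original assessments with the same coefficients. Given $D$ and $Z\notin D$, define $A$ and $B$ as in the proof of Theorem 8. For each $Y\in B\cup\{Z\}$, apply the construction to a $P\in\mathcal M(D)$ with $P(Y)<0$. The resulting panel $D'$ accepts every $X^\delta$ with $X\in A$, and refuses every gamble in $B\cup\{Z\}$. Thus $H'(D')\ge H(D)$. Each $\hat P$ is determined by $s+1$ states, so the panel has at most $N^{s+1}$ distinct members. By Lemma 4, (6) holds for $k=N^{s+1}$.

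Since $s+1\le3\delta^{-2}\ln(2n/\delta)$, the first claim follows. If $n\ge\delta^{-16}$, then $\ln(2n/\delta)\le\frac98\ln n$, which gives the constant $4$.

For the lower bound, let $h\ge2$ be the largest power of two not exceeding $1/(48\delta^2)$. Put $b=\lfloor\frac12\log_2n\rfloor$, $t=bh$ and $L=\lfloor N/t\rfloor$. The hypotheses give $\frac12\ln n\le b\le\ln n$, and hence
$$2^bh^4\le n,\qquad\frac{\ln n}{192\delta^2}\le t\le\frac{\sqrt N}{48},\qquad L\ge4\sqrt N.\tag{7}$$

Let $\chi$ map half of the field with $h$ elements to $1$, and the other half to $-1$. Each of the $h^4$ polynomials $q$ of degree at most three over this field gives a sign vector $r$ with coordinates $r_c=\chi(q(c))$. For uniformly random $q$, any four or fewer coordinates are independent and uniform, by interpolation. So for $y\in\mathbb R^h$, the variable $S=\langle r,y\rangle$ has $\mathrm E S^2=\|y\|_2^2$ and $\mathrm E S^4\le3\|y\|_2^4$. Hölder's inequality $\mathrm E S^2\le(\mathrm E|S|)^{2/3}(\mathrm E S^4)^{1/3}$ then yields
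$$\mathrm E|\langle r,y\rangle|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3h}.\tag{8}$$

Partition $\Omega$ into $t$ cells $\Omega_{a,c}$ of size at least $L$, where $a=1,\dots,b$ and $c$ ranges over the field. For each of the vectors $r$ and each $\sigma\in\{-1,1\}^b$, define
$$X_{\sigma,r}=\sum_{a,c}\sigma_ar_c\left(\frac1t-I_{\Omega_{a,c}}\right).$$
By (7) there are at most $n$ of these gambles, and each has $\max X_{\sigma,r}-\min X_{\sigma,r}\le2$.

Mark $L$ states in each cell. A *transversal* is a set $T$ consisting of one marked state from every cell. Assess $\underline d(X_{\sigma,r})=1$ for all $\sigma$ and $r$, and $\overline d(7/8-I_T)=0$ for all $L^t$ transversals. The panel of the uniform distributions on the transversals accepts all the former gambles and refuses all the latter. So the assessment is $i$-reasonable.

Let $k=\kappa_\delta(n,N)$. By (6), the relaxation is $k$-reasonable. By (2), some panel of size $k$ then accepts every $X^\delta_{\sigma,r}$ and has, for every transversal $T$, a member with $P(T)>7/8$.

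For any member $P$, write $x_{a,c}=P(\Omega_{a,c})-1/t$ and $x_a=(x_{a,c})_c$. Acceptance gives $\sum_a\sigma_a\langle r,x_a\rangle\le2\delta$ for all $\sigma$ and $r$. Maximising over $\sigma$, averaging over $r$ and using (8), we find that
$$\|x\|_1\le2\delta\sqrt{3h}\le1/2.$$
The entries of $x$ sum to zero, so any union of $j$ cells has $P$-probability at most $j/t+1/4$.

If $P(T)>7/8$ and $P(T')>7/8$, then $P(T\cap T')>3/4$, so $T$ and $T'$ agree in more than $t/2$ cells. One member can therefore serve at most $2^tL^{t/2}$ transversals. It follows that
$$k\ge\frac{L^t}{2^tL^{t/2}}=(L/4)^{t/2}\ge N^{t/4},$$
and (7) completes the proof. ∎

## 8 Examples

The first example lists some assessments that Theorem 6 adds to those of [5].

**Example 11.** Every $F$ that is non-decreasing under inclusion of models is stable. So PIE survives if the modeller gives a lower probability for the event that the subject accepts at least three gambles from a list of ten. It also survives a lower probability for the event that his buying and selling prices for a gamble differ by at most $0.1$, and a lower prevision for any non-decreasing function of several of his buying prices.

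A stable gamble need not satisfy (5). If $X$ takes both signs, the event 'the subject accepts $X$ or $-X$' may be assessed without harming PIE. But under the empty assessment, its lower probability is zero in the imprecise model and one in the precise model. This is why Theorem 6 has separate conditions for assessments and for conclusions.

The next example shows why it matters that stability refers only to extreme points.

**Example 12.** Let $C\subseteq\mathbb P$ be closed, and think of it as a structural property of precise models. An imprecise version of this property is an event $\mathbb B\subseteq\mathbb D$ whose precise members are exactly the $D_P$ with $P\in C$. Its indicator is upper semicontinuous on the precise models. By Theorem 6, PIE holds for all $\{I_{\mathbb B}\}$-assessments if and only if
$$\mathbb B\subseteq\mathbb B_C:=\{D:\operatorname{ext}\mathcal M(D)\subseteq C\}.$$
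So $\mathbb B_C$ is the weakest version of the property that is compatible with PIE. Its indicator also satisfies (5), so representability is preserved as well.

Let $\Omega$ be a product of two finite sets, and let $C$ be the set of product probabilities. Then $\mathbb B_C$ is *strong independence* [4], which is thus the weakest imprecise version of independence that preserves PIE. Its indicator need not be monotone, since a strongly independent credal set usually contains dependent probabilities.

The weaker notion of *epistemic independence* [4] does not preserve PIE. On $\{0,1\}^2$, let $M$ consist of the probabilities for which the masses of any two states differing in one coordinate are within a factor two of each other. All marginal and conditional probability intervals of $M$ are $[1/3,2/3]$, so $M$ is epistemically independent. Suppose the modeller is certain that the subject accepts the eight gambles defining $M$, and that he regards the coordinates as epistemically independent. By (2), her first-order upper probability that the coordinates agree is $2/3$ in the imprecise model, attained by putting mass $1/3$ on each diagonal state and $1/6$ on the others. In the precise model only product probabilities remain, and the value is $5/9$.

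Similarly, let $C$ consist of the linear previsions that are invariant under a non-trivial group of permutations of $\Omega$. Then $\mathbb B_C$ is *strong invariance* in the sense of [7]. Weak invariance, which asks only that the credal set as a whole be invariant, does not preserve PIE: it holds for $D_v$, which lies outside $\mathbb B_C$.

## 9 Conclusion

Precision–Imprecision Equivalence extends well beyond lower desirability. For upper semicontinuous assessments, its limit is set by the extreme points of the subject's credal set. For upper desirability, the single Bayesian must give way to a panel whose worst-case size is known exactly, both for almost-desirability and for actual desirability.

Two restrictions remain. The necessity results concern classes of assessments, so a particular assessment may satisfy PIE even though its class does not. And the bounds of Theorem 10 match only up to a constant factor in the exponent, and only in the stated range of $n$ and $N$.
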